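# Sharp Regret Ratios for Distributionally Adaptive Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that does not know how far its test tasks will drift can train several meta-policies and select one after deployment. Ajay et al. (2022) motivate this approach with a lower bound on the excess regret of one wrongly tuned meta-policy, for a two-level training distribution and total variation (TV) shifts. We extend their bound to all training distributions, prove a converse, and determine what the best population of $M$ meta-policies achieves. In their setting, its worst-case ratio to an agent that knows the shift level is exactly $\sec^2(\pi/(2M+2))$. For arbitrary training distributions and stochastic, task-dependent dynamics, the worst-case ratio is $1+\Theta(M^{-2})$ under TV, Hellinger and $\mathrm{KL}(p_{\rm train}\|q)$ shifts, independently of the number of tasks. For every superlinear $f$-divergence, including $\mathrm{KL}(q\|p_{\rm train})$, it is instead exactly $1+(\ln\theta)/M$, where $\theta$ is the ratio of minimax to in-distribution regret.

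## 1 Introduction

A meta-policy explores efficiently by spending its effort where training tasks were usually solved. This becomes a liability when the task distribution moves: a robot trained on nearby goals may never visit a distant one. Training against an uncertainty set repairs the failure, but requires a radius that is rarely known. Ajay et al. [1] therefore propose DiAMetR, which trains meta-policies for several radii and selects among them at test time.

Their formal result, Proposition 4.1, shows that a wrong radius is costly on one family of goal-reaching problems. It concerns a single robust meta-policy and training distributions with two probability levels. Their discussion then controls a population through the ratio of consecutive radii. With $n$ goals, radii from $1/n$ to $1$ matter, so this suggests about $\log n$ members. How many are really needed?

We exploit the fact that the *reciprocal* of regret is concave in the exploration policy. This limits the tradeoff between in-distribution and worst-case regret, however different their scales. It also suggests indexing meta-policies by the share of their regret that comes from shifted tasks, instead of by their radius.

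Our contributions are an extension of Proposition 4.1 with a converse (Theorem 1), the exact price of a population of any size (Theorem 2), the optimal rate for general training distributions (Theorem 3), and a characterization of the $f$-divergences with bounded price (Theorem 4).

## 2 Related Work

The closest work is [1], whose regret model comes from [2, 3]. For a known task distribution, the optimal exploration rule is square-root sampling [2, 3, 4]. We combine it with the flattest distribution in a TV ball, due to Horodecki et al. [5] and Hanson and Datta [6]. Robustness to an inaccurate prior has also been studied for binary search [7]. In robust RL, policies have been conditioned on uncertainty sets [8], and recent work studies how to compute small policy sets for uncertain MDPs [9, 10]. We instead determine the best possible ratio across all radii.

Approximating many objectives with few solutions is the subject of convex Pareto sets [11], piecewise-linear approximation of concave costs [12], and policy portfolios for generalized means [13]. The general size bounds there grow with the logarithm of a range parameter. Theorems 2 and 3 have no such dependence. Our proofs borrow Nash products and their proportional-fairness inequality [14, 15], the quadratic convergence of tangent approximations [16], and Shtarkov's normalized maximum [17]. The expression $1+\ln\theta$ and its harmonic-sum mechanism are familiar from online knapsack problems [18].

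## 3 Preliminaries

**Tasks and regret.** There are $n$ tasks, each a finite episodic MDP with an observable success event. They share states and actions, but their dynamics may be stochastic and may differ. As in [1], a meta-policy $\mu$ repeats a randomized exploration policy until its first success. If one episode succeeds on task $g$ with probability $d_\mu(g)$, we set
$$\ell_\mu(g)=\frac1{d_\mu(g)},\qquad L(\mu,q)=\sum_g q(g)\ell_\mu(g),$$
with $0\cdot\infty=0$. Exploration policies can be mixed by tossing a coin before each episode, so the attainable vectors $d_\mu$ form a compact convex set. We assume that it contains a strictly positive vector. In the *goal-reaching model* of [1], this set is the probability simplex.

We call $\mu\mapsto\sup_{q\in U}L(\mu,q)$ a *criterion*, for any nonempty set $U$ of distributions. The weighted harmonic mean $1/L(\mu,q)$ is concave and continuous in $d_\mu$. Hence the reciprocal of a criterion is concave and upper semicontinuous, and the minima below are attained.

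**Uncertainty sets.** Let $p$ be the training distribution, and let $U_\epsilon$ be increasing sets with $U_0=\{p\}$. Define
$$R(\mu,\epsilon)=\sup_{q\in U_\epsilon}L(\mu,q),\qquad V(\epsilon)=\min_\mu R(\mu,\epsilon),$$
and let $\mu^\epsilon$ be any minimizer. Put $V_0=V(0)$, $V_\infty=\min_\mu\max_g\ell_\mu(g)$ and $\theta=V_\infty/V_0$. In the goal-reaching model, $V_\infty=n$.

We consider TV balls, *contamination* sets $\{(1-\epsilon)p+\epsilon r: r\text{ a distribution}\}$, and balls of
$$D_f(q\|p)=\sum_{p(g)>0}p(g)f\big(q(g)/p(g)\big)+f'(\infty)\,q(\{p=0\}).$$
Here $f:(0,\infty)\to[0,\infty)$ is convex and vanishes exactly at $1$, $f(0)$ is its limit at $0$, and $f'(\infty)=\lim_{t\to\infty} f(t)/t$. The $\alpha$-divergence has $f(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)}$. Its limit at $\alpha=0$ is $\mathrm{KL}(p\|q)$, the direction used by DiAMetR. The value $\alpha=\frac12$ gives Hellinger balls, and the limit at $\alpha=1$ is $\mathrm{KL}(q\|p)$.

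We write $\chi^2(d\|d')=\sum_{d(g)>0} d(g)^2/d'(g)-1$, and $\chi^2(u\|w)=\frac{(u-w)^2}{w(1-w)}$ for scalars.

**The price of a population.** Define
$$\rho_M=\inf_{\mu_1,\dots,\mu_M}\sup_\epsilon\min_j\frac{R(\mu_j,\epsilon)}{V(\epsilon)},\qquad 
\tilde\rho_M=\inf_{\mu_1,\dots,\mu_M}\sup_{\epsilon}\sup_{q\in U_\epsilon}\min_j\frac{L(\mu_j,q)}{V(\epsilon)}.$$
In $\rho_M$, the member is selected from the shift level. In $\tilde\rho_M\le\rho_M$, it is the best member for the actual test distribution, which is the benchmark of a bandit selector.

## 4 The Price of Unknown Distribution Shift

### 4.1 One Misspecified Level of Shift

Call $p$ *two-level* if $p=(1-\beta)\mathrm{Unif}(S_0)+\beta\,\mathrm{Unif}(S_1)$ for a partition of the goals, labelled so that $\beta\le|S_1|/n$. Let
$$\bar\epsilon=\min\{\beta+\epsilon,\ |S_1|/n\},\qquad c(x,y)=\sqrt{\frac{x(1-y)}{y(1-x)}}.$$
Proposition 4.1 of [1] states that some TV shift of size at most $\epsilon_1$ gives $\mu^{\epsilon_2}$ an excess regret over $\mu^{\epsilon_1}$ of at least
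$$(c+c^{-1}-2)\sqrt{\bar\epsilon_1(1-\bar\epsilon_1)|S_0||S_1|},\qquad c=c(\bar\epsilon_1,\bar\epsilon_2).\tag{1}$$

For general $p$, we use its flattening $q^\epsilon$ [5, 6]. Let $\epsilon^*=\mathrm{TV}(p,\mathrm{Unif})$. For $0<\epsilon<\epsilon^*$, obtain $q^\epsilon$ by clipping the entries of $p$ to $[a,b]$, where
$$\sum_g(a-p(g))_+=\sum_g(p(g)-b)_+=\epsilon.$$
Set $q^0=p$, and $q^\epsilon=\mathrm{Unif}$ for $\epsilon\ge\epsilon^*$. Let $d^\epsilon$ be the distribution proportional to $\sqrt{q^\epsilon}$.

**Theorem 1.** *Let $p$ be arbitrary.*

*(a) In the goal-reaching model under TV, $\mu^\epsilon$ has visitation distribution $d^\epsilon$, and every meta-policy satisfies*
$$L(\mu,q^\epsilon)=V(\epsilon)\big(1+\chi^2(d^\epsilon\|d_\mu)\big).\tag{2}$$

*(b) In every task family, for $\epsilon_1,\epsilon_2\in(0,1)$ and $c=c(\epsilon_1,\epsilon_2)$,*
$$R(\mu^{\epsilon_2},\epsilon_1)\le\kappa\Big(1+\frac{c+c^{-1}-2}{4}\Big)V(\epsilon_1).$$
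*Here $\kappa=1$ under contamination, and $\kappa=\max\{\frac{1-\epsilon_1}{1-\epsilon_2},\frac{1-\epsilon_2}{1-\epsilon_1}\}$ under TV.*

To recover (1), put $u=d^{\epsilon_1}(S_1)$ and $w=d^{\epsilon_2}(S_1)$. Their odds ratio is $c(\bar\epsilon_1,\bar\epsilon_2)$, so $\chi^2(u\|w)=u(1-u)(c+c^{-1}-2)$. Moreover, $u(1-u)V(\epsilon_1)$ is the square root in (1).

Taking $\beta=0$, $|S_0|=\epsilon_1n$ and $\epsilon_1,\epsilon_2\le\frac12$ gives $u=\frac12$. Thus (b) is attained under contamination, and up to $\kappa$ under TV. In this sense the example of [1] is the worst one over all training distributions and dynamics.

### 4.2 Optimal Populations

Our main result concerns the numbers
$$\sigma_M=\sec^2\frac{\pi}{2M+2},\qquad w_j=\sin^2\frac{j\pi}{2M+2}\quad(j=1,\dots,M).$$

**Theorem 2.**

*(a) For any task family and any $p$, let*
$$\mu_j\in\arg\min_\mu\ L(\mu,p)^{1-w_j}\big(\max_g\ell_\mu(g)\big)^{w_j}.\tag{3}$$
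*For all $\epsilon\in[0,1]$, the ratio $\min_jR(\mu_j,\epsilon)/V(\epsilon)$ is at most $\sigma_M$ under contamination, and at most $(1+\epsilon)\sigma_M$ under TV.*

*(b) In the goal-reaching model under TV, every two-level $p$ has $\rho_M\le\sigma_M$.*

*(c) In the goal-reaching model with $p$ a point mass, both $\rho_M$ and $\tilde\rho_M$ tend to $\sigma_M$ as $n\to\infty$. This holds under contamination, TV, and every $f$-divergence with $f'(\infty)<\infty$. It remains true if the radii are restricted to $[0,\epsilon_0]$, for any fixed $\epsilon_0>0$.*

So the worst-case price in the setting of [1] is exactly $\sigma_M$. It is $2$ for one meta-policy, $4/3$ for two, and less than $1.026$ for nine. Under contamination, each member of (3) is itself a robust meta-policy, for a radius at which shifted tasks account for a fraction $w_j$ of its regret (Lemma A.1).

In contrast, no finite grid of TV radii fixed in advance has bounded price. Take a point mass $p$ and $\epsilon=1/n$. Then $d^\epsilon$ gives the training goal probability $\frac12$, while every fixed positive radius gives it $O(n^{-1/2})$. By (2), the ratio is $\Omega(\sqrt n)$. For radius zero it is infinite.

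We next treat general $p$ uniformly over all radii.

**Theorem 3.**

*(a) Under TV, or any $\alpha$-divergence with $\alpha<1$, every task family and every $p$ satisfy*
$$\rho_M\le1+C/M^2,$$
*where $C$ depends only on the divergence. The bound also holds when both the population and the benchmark may use arbitrary history-dependent meta-policies, with $\ell_\mu(g)$ the expected number of episodes until success.*

*(b) In the goal-reaching model under TV, $\max_p\rho_1=2-1/n$. If $p$ has full support, then*
$$\lim_{M\to\infty}M^2(\rho_M-1)=\Lambda(p)^2,$$
*where $\Lambda(p)$ is the Euclidean length of the curve $\epsilon\mapsto\sqrt{d^\epsilon}$. Some such $p$ have $\Lambda(p)>\pi/2$.*

Since $\sigma_M-1\sim\pi^2/(4M^2)$, Theorem 2(c) shows that the rate in (a) is optimal for the meta-policies of Section 3. Part (b) shows that the factor $1+\epsilon$ in Theorem 2(a) cannot simply be deleted.

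### 4.3 Dependence on the Divergence

**Theorem 4.**

*(a) For every task family and all increasing uncertainty sets, $\rho_M\le1+(\ln\theta)/M$.*

*(b) Fix $\theta_0>1$ and an $f$-divergence with $f'(\infty)=\infty$. Over goal-reaching instances with $\theta\le\theta_0$,*
$$\sup\rho_M=1+\frac{\ln\theta_0}{M},\qquad \sup\tilde\rho_M\ge1+\frac{\ln\theta_0}{2M}.$$
*The same holds for Wasserstein-1 balls, when an instance includes a placement of the goals on the real line.*

*(c) If $f'(\infty)<\infty$, then $\rho_1\le C_f$ for every task family and every $p$.*

A fixed number of meta-policies therefore has bounded price if and only if $f'(\infty)<\infty$. These are exactly the $f$-divergences that allow out-of-support shifts. In particular, the worst-case population size needed for price $1+\delta$ is of order $\delta^{-1/2}$ under $\mathrm{KL}(p\|q)$, and $\lceil(\ln\theta_0)/\delta\rceil$ under $\mathrm{KL}(q\|p)$.

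## 5 Discussion

For the divergences used in [1], a small population is nearly as good as knowing the shift level, provided that its members are placed by regret share. Our analysis counts episodes until the first success, and it does not include the samples spent selecting a member. The lower bounds concern meta-policies that repeat one exploration policy, as in [1]. For $M\ge2$, the exact TV price over all training distributions and all radii remains open. Theorems 2 and 3 give its order and show that it exceeds $\sigma_M$ for large $M$.

## A Proof of Theorem 1

**Summary of proof:** We verify a saddle point for (a). For (b), we derive an optimality condition for two criteria and apply Cauchy–Schwarz.

**Part (a).** Let $Z_\epsilon=\sum_g\sqrt{q^\epsilon(g)}$. Since $q^\epsilon=Z_\epsilon^2(d^\epsilon)^2$,
$$L(\mu,q^\epsilon)=Z_\epsilon^2\big(1+\chi^2(d^\epsilon\|d_\mu)\big).$$
Thus $R(\mu,\epsilon)\ge Z_\epsilon^2$, strictly unless $d_\mu=d^\epsilon$.

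It remains to show that $q^\epsilon$ is a worst case for $d^\epsilon$. This is trivial for $\epsilon=0$ and for $\epsilon\ge\epsilon^*$. Otherwise, note that for finite $\ell_\mu$ and $q\in U_\epsilon$,
$$L(\mu,q)\le L(\mu,p)+\epsilon(\max\ell_\mu-\min\ell_\mu).\tag{4}$$
Equality holds if $q$ moves mass $\epsilon$ from minimizers of $\ell_\mu$ to maximizers. When $d_\mu=d^\epsilon$, the distribution $q^\epsilon$ does exactly this. Hence $V(\epsilon)=Z_\epsilon^2$.

**Part (b).** Fix criteria $A,B$ and write $F_x=(1-x)A+xB$. For $w\in(0,1)$, call $\mu$ *$w$-balanced* if $A(\mu)$ and $B(\mu)$ are finite and
$$(1-w)\frac{A(\mu)}{A(\nu)}+w\frac{B(\mu)}{B(\nu)}\le1\quad\text{for all }\nu.\tag{5}$$

**Lemma A.1.** *Every minimizer of $A^{1-w}B^w$ is $w$-balanced. For $x\in(0,1)$, a meta-policy $\mu$ with finite criteria minimizes $F_x$ if and only if it is $w$-balanced for $w=xB(\mu)/F_x(\mu)$.*

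*Proof.* Put $a=A(\mu)/A(\nu)$ and $b=B(\mu)/B(\nu)$. By concavity of the reciprocals, mixing $\nu$ into $\mu$ with weight $s$ gives criteria at most $A(\mu)/(1-s+sa)$ and $B(\mu)/(1-s+sb)$. Substitute these bounds into either objective. If $\mu$ is a minimizer, the derivative at $s=0$ is nonnegative, which is (5).

Conversely, for $\nu$ with finite criteria, Jensen's inequality and (5) give
$$\frac{F_x(\nu)}{F_x(\mu)}=\frac{1-w}a+\frac wb\ge\frac1{(1-w)a+wb}\ge1.\qquad\square$$

Let $\mu$ minimize $F_{\epsilon_2}$, and put $P=(1-\epsilon_1)A(\mu)$ and $Q=\epsilon_1B(\mu)$. By the lemma, $\mu$ is $w$-balanced with $w=Q/(c^2P+Q)$. Multiplying (5) by $F_{\epsilon_1}(\nu)$ and applying Cauchy–Schwarz gives
$$F_{\epsilon_1}(\nu)\ge\big(\sqrt{(1-w)P}+\sqrt{wQ}\big)^2=\frac{(cP+Q)^2}{c^2P+Q}.$$
As in Kantorovich's inequality, it follows that
$$\frac{F_{\epsilon_1}(\mu)}{\min F_{\epsilon_1}}\le\frac{(P+Q)(c^2P+Q)}{(cP+Q)^2}=1+\frac{PQ(c-1)^2}{(cP+Q)^2}\le1+\frac{(c-1)^2}{4c}.\tag{6}$$

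Under contamination, $R(\cdot,\epsilon)=F_\epsilon$ with $A=L(\cdot,p)$ and $B=\max_g\ell(g)$, so (6) is the claim.

The TV ball consists of the mixtures $(1-\epsilon)p'+\epsilon r$ of distributions with $(1-\epsilon)p'\le p$. Hence $R(\cdot,\epsilon)=(1-\epsilon)A_\epsilon+\epsilon B$, where $A_\epsilon$ is the supremum of $L(\cdot,p')$ over these $p'$. The criterion $A_\epsilon$ is nondecreasing in $\epsilon$. Also $(1-\epsilon)A_\epsilon$ is nonincreasing, because a submeasure of $p$ can be enlarged to any greater mass up to $1$.

Take $A=A_{\epsilon_2}$, so that $\mu^{\epsilon_2}$ minimizes $F_{\epsilon_2}$. The two monotonicity properties give
$$F_{\epsilon_1}\le R(\cdot,\epsilon_1)\le\kappa F_{\epsilon_1}\ \ \text{if }\epsilon_1\ge\epsilon_2,\qquad \kappa^{-1}F_{\epsilon_1}\le R(\cdot,\epsilon_1)\le F_{\epsilon_1}\ \ \text{otherwise}.$$
In either case (6) finishes the proof. $\square$

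## B Proof of Theorem 2

**Summary of proof:** We bound the regret ratio of a balanced meta-policy by a scalar $\chi^2$-divergence. We then solve the resulting covering problem, which gives both the upper and the lower bound.

**Lemma B.1.** *Let $\mu$ be $w$-balanced. Let $\nu$ minimize $F_x$ for some $x\in(0,1)$, and put $u=xB(\nu)/F_x(\nu)$. Then $F_x(\mu)/F_x(\nu)\le1+\chi^2(u\|w)$.*

*Proof.* Define $a,b$ as in Lemma A.1 and let $r=b/a$. Since $\nu$ is $u$-balanced,
$$(1-w)a+wb\le1,\qquad \frac{1-u}a+\frac ub\le1.$$
Multiplying these gives $(1-w+wr)(1-u+u/r)\le1$, or equivalently
$$(r-1)\big(w(1-u)r-u(1-w)\big)\le0.$$
So $r$ lies between $1$ and $r^*=\frac{u(1-w)}{w(1-u)}$. Moreover,
$$\frac{F_x(\mu)}{F_x(\nu)}=(1-u)a+ub\le\frac{(1-u)a+ub}{(1-w)a+wb}=\frac{1-u+ur}{1-w+wr}.$$
The last expression is monotone in $r$. It equals $1$ at $r=1$. At $r^*$ it equals $\frac{(1-u)^2}{1-w}+\frac{u^2}{w}=1+\chi^2(u\|w)$. $\square$

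**Lemma B.2.** *For $\psi\in(0,\pi/2)$, let $h(y)=\frac12(1-\cos y/\cos\psi)$, an increasing bijection from $(\psi,\pi-\psi)$ to $(0,1)$. For $y$ in this interval and $\zeta\in(0,\pi/2)$,*
$$\chi^2\big(h(y)\,\|\,\sin^2\zeta\big)\le\tan^2\psi\iff|y-2\zeta|\le\psi.$$

*Proof.* We have
$$\sin^2\zeta\pm\tan\psi\sin\zeta\cos\zeta=\tfrac12\big(1-\cos(2\zeta\pm\psi)/\cos\psi\big).$$
The divergence bound therefore says that $\cos(2\zeta+\psi)\le\cos y\le\cos(2\zeta-\psi)$.

The second inequality is equivalent to $y\ge2\zeta-\psi$. This follows from monotonicity of cosine when $2\zeta\ge\psi$, and otherwise both statements hold because $|2\zeta-\psi|<\psi<y$. Symmetrically, the first is equivalent to $y\le2\zeta+\psi$. $\square$

Take $\psi=\pi/(2M+2)$. The intervals $[(2j-1)\psi,(2j+1)\psi]$, for $j=1,\dots,M$, cover $(\psi,\pi-\psi)$. So every $u\in(0,1)$ has $1+\chi^2(u\|w_j)\le\sigma_M$ for some $j$. If $\mu_j$ minimizes $A^{1-w_j}B^{w_j}$, Lemmas A.1 and B.1 now give
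$$\min_jF_x(\mu_j)\le\sigma_MF_x(\nu)\quad\text{for all }\nu\text{ and all }x\in(0,1).\tag{7}$$
By continuity, (7) extends to $x\in\{0,1\}$ when $\ell_\nu$ is finite. For other $\nu$, mix in a strictly positive exploration policy with weight $s$. This increases each criterion by a factor of at most $1/(1-s)$, and we let $s\to0$.

**Part (a).** Take $A=L(\cdot,p)$ and $B=\max_g\ell(g)$. Under contamination, (7) is the claim. Under TV, $A\le B$ gives
$$F_\epsilon\le R(\cdot,\epsilon)\le A+\epsilon B\le(1+\epsilon)F_\epsilon,$$
and the claim again follows from (7).

**Part (b).** Take $A=\max_{g\in S_0}\ell(g)$, $B=\max_g\ell(g)$ and $x=\min\{1,\beta+\epsilon\}$. Every $q\in U_\epsilon$ has $q(S_1)\le x$, so $R(\cdot,\epsilon)\le F_x$.

By Theorem 1(a), $F_x(\mu^\epsilon)=V(\epsilon)$. Indeed, if $x<|S_1|/n$, then $q^\epsilon$ is two-level with $q^\epsilon(S_1)=x$, and the regret of $\mu^\epsilon$ equals $A$ on $S_0$ and $B$ on $S_1$. Otherwise $d^\epsilon$ is uniform and both sides equal $n$. Apply (7) with $\nu=\mu^\epsilon$.

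**Part (c).** Let $p$ be the point mass at goal $1$, and write $x=1-q(1)$. The TV distance is $x$, and $D_f=f(1-x)+f'(\infty)x$ is continuous and strictly increasing on $[0,1)$. All the sets in question are therefore contamination sets, so (a) gives the upper bound. The permitted radii include all contamination levels in some interval $(0,x_0]$, with $x_0\le\frac12$ independent of $n$.

At level $x$, the robust meta-policy visits the other goals with probability
$$u=\frac{\sqrt{(n-1)x}}{\sqrt{1-x}+\sqrt{(n-1)x}}.$$
This ranges over an interval $(0,u_n]$ with $u_n\to1$. By (2) and Cauchy–Schwarz over the goals $2,\dots,n$, every $\mu$ satisfies
$$L(\mu,q^x)/V(x)\ge1+\chi^2\big(u\,\|\,1-d_\mu(1)\big).$$
The right side is infinite if $d_\mu(1)\in\{0,1\}$.

Fix $\psi<\pi/(2M+2)$. If $\tilde\rho_M<\sec^2\psi$, Lemma B.2 covers $(\psi,h^{-1}(u_n)]$ by $M$ intervals of length $2\psi$. The length of this set tends to $\pi-2\psi>2M\psi$, so this is impossible for large $n$. $\square$

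## C Proof of Theorem 3

**Summary of proof:** For (a), we reduce to approximating $V$ by supporting lines, and remove its scale with a projective change of variable. For (b), we use (2) to reduce to covering a curve.

**Lemma C.1.** *Let $\phi$ be concave on $[0,1]$ with $0\le\phi(t)\le K\min\{t,1-t\}^\gamma$, where $0<\gamma\le1$. There are at most $M$ interior points such that any supporting lines $T_j$ at these points satisfy $\min_jT_j\le\phi+C_\gamma K/M^2$ on $[0,1]$.*

*Proof.* Scale so that $K=1$. Supporting lines are nonnegative on $[0,1]$. A supporting line at $\tau\le\frac12$ therefore has slope at most $\tau^{\gamma-1}$ in absolute value, and is at most $2\tau^\gamma$ on $[0,\tau]$.

Fix $\delta>0$. For each $a\in\{\frac14,\frac18,\dots\}$ with $a^\gamma\ge\delta$, put $N=\lceil\sqrt{a^\gamma/\delta}\rceil\le2\sqrt{a^\gamma/\delta}$. Cut $[a,2a]$ into $N$ equal parts. Cut it also where the monotone right derivative crosses the levels that divide $[-a^{\gamma-1},a^{\gamma-1}]$ into $N$ equal parts.

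This gives at most $2N$ cells of length at most $a/N$. In the interior of each, slopes vary by at most $2a^{\gamma-1}/N$. A supporting line at the midpoint thus has error at most $a^\gamma/N^2\le\delta$ on its cell.

The rest of $[0,\frac12]$ is an interval $[0,2a]$ with $a^\gamma<\delta$. A line at $2a$ has error at most $4\delta$ there. Treating $[\frac12,1]$ symmetrically, we obtain error $4\delta$ with at most $2+c_\gamma\delta^{-1/2}$ points, where $c_\gamma=8\sum_{i\ge2}2^{-i\gamma/2}$.

For $M\ge3$, take $\delta=c_\gamma^2/(M-2)^2$. For $M\le2$, a line at $\frac12$ has error at most $2$. $\square$

**Part (a).** The only property of meta-policies we need is that any $\mu,\nu$ and $s\in(0,1)$ admit a mixture with
$$\ell\le\min\{\ell_\mu/(1-s),\ \ell_\nu/s\}.\tag{8}$$
History-dependent meta-policies have this property too. Run $\mu$ and $\nu$ on separate histories, and give each episode to $\nu$ with probability $s$. Each episode of $\nu$ then takes $1/s$ episodes in expectation, and likewise for $\mu$. In this class, minima are read as infima. By (8), we may restrict attention to finite $\ell_\mu$.

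*Step 1: reduction to lines.* Under TV, let $\Delta(q)=\mathrm{TV}(p,q)$. For an $\alpha$-divergence, let
$$\Delta(q)=1-m_\alpha(q),\qquad m_\alpha(q)=\big(\mathbb E_p(q/p)^\alpha\big)^{1/\alpha},$$
with the geometric mean at $\alpha=0$. The divergence equals $(1-m_\alpha^\alpha)/(\alpha(1-\alpha))$, or $-\ln m_0$, so its balls are sublevel sets of $\Delta$. Power means of order below $1$ are concave. Thus in both cases $\Delta$ is convex, takes values in $[0,1]$, and vanishes only at $p$.

Reindex the sets as $U_x=\{\Delta\le x\}$. Then $R(\mu,\cdot)$ and $V$ are concave on $[0,1]$, and $V(1)=V_\infty$.

Fix $x_0\in(0,1)$. Choose meta-policies $\mu_i$ with $R(\mu_i,x_0)\to V(x_0)$, and supporting lines of $R(\mu_i,\cdot)$ at $x_0$. These lines are nonnegative on $[0,1]$ and bounded at $x_0$. A subsequence therefore converges uniformly to a supporting line $T$ of $V$ at $x_0$. Hence, for every $\eta>0$, some $\mu$ has $R(\mu,\cdot)\le T+\eta$.

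Since $V\ge1$, it suffices to find $M$ interior points at which any supporting lines have minimum at most $(1+C/M^2)V$.

*Step 2: removing the scale.* Put
$$W(x)=(1-x)V_0+xV_\infty\le V(x),\qquad t=\frac{xV_\infty}{W(x)},\qquad\phi(t)=\frac{V(x)}{W(x)}-1.$$
If $T$ is affine in $x$, then $T/W=(1-t)T(0)/V_0+tT(1)/V_\infty$ is affine in $t$. Supporting lines of $V$ thus become supporting lines of $\phi$. The function $\phi$ is concave and nonnegative, and vanishes at both endpoints.

An additive error $\delta$ for $\phi$ is an error $\delta W\le\delta V$ for $V$. It remains to check the hypothesis of Lemma C.1 with $K$ and $\gamma$ independent of the instance. Write $A=L(\mu,p)$ and $B=\max\ell_\mu$. By (8), we can achieve, up to arbitrarily small error,
$$A\le V_0/(1-s),\qquad B\le V_\infty/s.\tag{9}$$

*Step 3: total variation.* Here $R(\mu,x)\le A+xB$. Optimizing (9) gives $V(x)\le(\sqrt{V_0}+\sqrt{xV_\infty})^2$, so $V-W\le3\sqrt{xV_0V_\infty}$. For $x<1$ this reads
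$$\phi(t)^2\le\frac{9t(1-t)}{1-x}.$$
For $x\le\frac12$, we get $\phi^2\le18t(1-t)$. For $x\ge\frac12$, the bound $V\le V_\infty$ gives $\phi\le2(1-x)$, and hence $\phi^3\le18t(1-t)$. So $K=5$ and $\gamma=\frac13$ suffice.

*Step 4: $\alpha$-divergences.* Let $\alpha'=\max\{\alpha,\frac12\}$ and $k=\alpha'/(1-\alpha')$. Put $y=1-s\ell_\mu/B\in[1-s,1]$. For $q\in U_x$, monotonicity of power means and Hölder's inequality give
$$1-x\le m_{\alpha'}(q)\le(\mathbb E_qy)\,(\mathbb E_py^{-k})^{1/k}.$$
By the mean value theorem, $\mathbb E_py^{-k}\le1+kz$ with $z=s(1-s)^{-k-1}A/B$. Since $(1+kz)^{-1/k}\ge1-z$, we obtain $\mathbb E_qy\ge(1-x)(1-z)$. Equivalently,
$$L(\mu,q)\le\frac{xB}{s}+\frac{(1-x)A}{(1-s)^{k+1}}.$$
Substitute (9) and put $\gamma=1/(k+3)$. Then
$$1+\phi(t)\le\inf_{0<s<1}\Big(\frac t{s^{k+2}}+\frac{1-t}{(1-s)^{k+2}}\Big)=\big(t^\gamma+(1-t)^\gamma\big)^{1/\gamma}\le1+2^{1/\gamma}\min\{t,1-t\}^\gamma.$$
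The last step uses convexity of $v\mapsto(1+v)^{1/\gamma}$ on $[0,1]$. This proves (a).

**Part (b).** *One meta-policy.* If $q^\epsilon(g)>p(g)$, then $g$ minimizes $d^\epsilon$, so $d^\epsilon(g)\le1/n$. Otherwise $d^\epsilon(g)\le d^0(g)$, because $Z_\epsilon=\sqrt{V(\epsilon)}$ is nondecreasing. Thus $\max\{d^0,1/n\}$ dominates every $d^\epsilon$. Its total mass is
$$2-\sum_g\min\{d^0(g),1/n\}\le2-1/n,$$
and normalizing it proves $\rho_1\le2-1/n$.

Conversely, let $p$ be the point mass at goal $1$. A ratio of $\rho$ at radii $0$ and $1$ forces $d_\mu(1)\ge1/\rho$ and $d_\mu(g)\ge1/(\rho n)$ for all $g$. Summing gives $\rho\ge2-1/n$.

*The limit.* The uniform case is trivial, so let $p$ be nonuniform with full support. On $[0,\epsilon^*]$, the map $\epsilon\mapsto q^\epsilon$ is continuous and injective. It is affine on finitely many pieces, in the interior of which the sets of raised and lowered goals are fixed. So $\sqrt{d^\epsilon}$ traces a simple, piecewise smooth curve with coordinates bounded away from zero. Uniformly for $d=d^\epsilon$,
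$$\chi^2(d\|d')=\sum_g\big(\sqrt d-\sqrt{d'}\big)^2\big(1+\sqrt{d/d'}\big)^2=(4+o(1))\,\|\sqrt d-\sqrt{d'}\|^2\tag{10}$$
as either the divergence or the distance tends to zero.

If $\epsilon_2$ is interior to a piece and $\epsilon_1$ is in its closure, then $q^{\epsilon_1}$ attains equality in (4) for $\mu^{\epsilon_2}$. Hence
$$R(\mu^{\epsilon_2},\epsilon_1)/V(\epsilon_1)=1+\chi^2(d^{\epsilon_1}\|d^{\epsilon_2}).$$
Cut the pieces into at most $M-1$ arcs of length at most $\Lambda/(M-O(1))$. Use their midpoints, together with uniform exploration for $\epsilon\ge\epsilon^*$. By (10), $\rho_M-1\le(1+o(1))\Lambda^2/M^2$.

Conversely, by (2) and (10), a population with price $1+\delta$ covers the curve by $M$ sets of diameter at most $(1+o(1))\sqrt\delta$, as $\delta\to0$. The length of a simple curve equals its one-dimensional Hausdorff measure. Therefore $\liminf_M M\sqrt{\rho_M-1}\ge\Lambda$.

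*A long curve.* Start with $p=(\frac34,\frac14,0,\dots,0)$ and $n>4$. Let $e$ and $e'$ be the nonnegative unit vectors that are constant on, and supported on, the first two and the last $n-2$ goals respectively. Then $\lambda=\langle\sqrt{d^0},e\rangle<1$ does not depend on $n$.

We have $q^{1/2}=(\frac14,\frac14,\frac1{2(n-2)},\dots,\frac1{2(n-2)})$, and $q^1$ is uniform. Consequently,
$$\sqrt{d^{1/2}}=e\sin\eta+e'\cos\eta,\qquad\sqrt{d^1}=e\sin\eta'+e'\cos\eta',\qquad\tan^4\eta=\tan^2\eta'=\frac2{n-2}.$$
The curve lies on the unit sphere, so its length is at least
$$\arccos(\lambda\sin\eta)+\eta-\eta'\ge\frac\pi2+(1-\lambda)\eta-\eta'.$$
This exceeds $\pi/2$ for large $n$, since $\eta'=o(\eta)$. Finally, replace $p$ by $q^\xi$ for small $\xi>0$. This distribution has full support and its flattenings are $q^{\xi+\epsilon}$, so the strict inequality persists by continuity. $\square$

## D Proof of Theorem 4

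**Summary of proof:** For (a), we mix robust meta-policies along a logarithmic scale of values. For (b), we make the uncertainty sets imitate nested sets of goals. For (c), we compare with contamination.

**Part (a).** Fix $v\ge V_0$. As $\epsilon$ ranges over the radii with $V(\epsilon)\le v$, the sets $\{d_\mu:R(\mu,\epsilon)\le v\}$ are nonempty, compact and nested. Let $\nu_v$ be a meta-policy in their intersection.

Split $[V_0,V_\infty]$ into $M$ intervals $[a,b]$ with $b/a=\theta^{1/M}$. We build one member for each interval. Fix an integer $J$, and put $\lambda=(b/a)^{1/J}$ and $v_i=a\lambda^i$. Let $\omega_i=1-1/\lambda$ for $1\le i<J$, and $\omega_J=1$. Then
$$\sum_{i=j}^J\frac{\omega_i}{v_i}=\frac1{v_j},\qquad\Omega:=\sum_{i=1}^J\omega_i\le1+\ln\frac ba.$$
Let $\mu$ mix the $\nu_{v_i}$ with weights $\omega_i/\Omega$. If $V(\epsilon)\in[v_{j-1},v_j]$, concavity of $1/R$ gives
$$\frac1{R(\mu,\epsilon)}\ge\frac1\Omega\sum_{i\ge j}\frac{\omega_i}{v_i}\ge\frac1{\lambda\Omega V(\epsilon)}.$$
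Let $J\to\infty$.

**Part (b).** Take a large integer $m$, put $n=\lfloor\theta_0m\rfloor$, and fix $\eta\in(0,1)$. Write $[k]=\{1,\dots,k\}$. We construct $p$ with all entries at most $1/m$, and radii $\epsilon_m,\dots,\epsilon_n$, such that:

1. For every distribution $r$ on $[k]$, some $q\in U_{\epsilon_k}$ satisfies $q\ge(1-\eta)r$.
2. Every $q\in U_{\epsilon_k}$ has mass at most $\eta$ outside $[k]$.

For an $f$-divergence, set $\omega_g=1/m$ for $g\le m$. Given $\omega_k$ with $k\ge m$, put $\epsilon_k=\max\{f(\eta),f(2/\omega_k)\}$. If $k<n$, choose $0<\omega_{k+1}\le\min\{\omega_k,\eta/n\}$ so small that
$$f(t)/t>n\epsilon_k/\eta\quad\text{for all }t\ge\eta/(n\omega_{k+1}).$$
This is possible because $f'(\infty)=\infty$. Let $p\propto\omega$, so that $\omega/2\le p\le\omega$.

The distribution $(1-\eta)r+\eta p$ has likelihood ratios in $[\eta,2/\omega_k]$, so convexity of $f$ gives property 1. If $q(g)>\eta/n$ for some $g>k$, that goal alone contributes more than $\epsilon_k$ to $D_f$. This gives property 2.

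For Wasserstein balls, take $p=\mathrm{Unif}([m])$. Place the goals at $z_g=g$ for $g\le m$ and $z_{k+1}=(1+1/\eta)z_k$ for $k\ge m$, and put $\epsilon_k=z_k$. Transport within $[k]$ costs at most $z_k$ per unit mass, while leaving $[k]$ costs at least $z_k/\eta$. Both properties follow.

In either case $V_0=(\sum_g\sqrt{p(g)})^2\ge m$, so $\theta\le\theta_0$. Mixing uniform exploration on $[k]$ and on $[n]$, property 2 gives
$$V(\epsilon_k)\le(\sqrt k+\sqrt{\eta n})^2\le k(1+\sqrt{\eta n})^2.$$

Consider a population with price $\rho$, and put $\rho'=\rho(1+\sqrt{\eta n})^2/(1-\eta)$. By property 1, we can assign each $k\in\{m,\dots,n\}$ to a member with $\max_{g\le k}\ell(g)\le\rho'k$. Suppose a member is assigned $k_1<k_2<\cdots$, and put $k_0=0$. Summing its visitation probabilities gives
$$\rho'\ge\sum_i\frac{k_i-k_{i-1}}{k_i}\ge1-\frac1m+\sum_i\frac1{k_i}.$$
The middle expression also shows $\rho'\ge1$. Summing over the members used,
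$$M(\rho'-1)\ge\sum_{k=m}^n\frac1k-\frac Mm\ge\ln\frac nm-\frac Mm.$$
Let $\eta\to0$ and then $m\to\infty$. Together with (a), this proves the formula for $\sup\rho_M$.

For $\tilde\rho_M$, apply property 1 with $r=\mathrm{Unif}([k])$. The member assigned to $k$ now satisfies $\sum_{g\le k}\ell(g)\le\rho'k^2$. For one member, define $H(g)=k_i+k_{i-1}$ on $(k_{i-1},k_i]$. Then $\sum_{g\le k_i}H(g)=k_i^2$, and $H^{-2}$ is nonincreasing and constant on each block.

Summation by parts gives $\sum\ell/H^2\le\rho'\sum1/H$, where the sums run up to the member's largest assigned index. Using $\frac1\ell\ge\frac2{\rho'H}-\frac\ell{(\rho'H)^2}$ and $\sum1/\ell\le1$, we obtain
$$\rho'\ge\sum_g\frac1{H(g)}=\sum_i\frac{k_i-k_{i-1}}{k_i+k_{i-1}}\ge1-\frac1{2m}+\sum_i\frac1{2k_i}.$$
Summing over members and taking the same limits gives $1+(\ln\theta_0)/(2M)$.

**Part (c).** By convexity, $f(t)\ge f(2)t/2$ for $t\ge2$. So every $q\in U_\epsilon$ has mass at most $2\epsilon/f(2)$ on $\{q>2p\}$. Let $\mu$ be the equal mixture of $\mu^0$ and a meta-policy attaining $V_\infty$. Then
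$$R(\mu,\epsilon)\le\min\{4V_0+4\epsilon V_\infty/f(2),\ 2V_\infty\}.$$

Put $\epsilon_f=f(\frac12)+\frac12f'(\infty)$. Since $f(\frac12+t)\le f(\frac12)+f'(\infty)t$ for $t\ge0$, we have $\frac12(p+r)\in U_{\epsilon_f}$ for every distribution $r$. With $\lambda=\min\{1,\epsilon/\epsilon_f\}$, convexity of $D_f$ gives $(1-\frac\lambda2)p+\frac\lambda2r\in U_\epsilon$. Therefore $V(\epsilon)\ge\max\{V_0,\lambda V_\infty/2\}$, and so $\rho_1\le4+8\epsilon_f/f(2)$. $\square$
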